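# Sharp Limits of the 𝒦-Reduced Sector Criterion under Incommensurate Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite-dimensional Lur'e system, the small-gain bound may be attained with equality if the sector is reduced by an offset of class $\mathcal K$. Every such offset gives global attractivity. This article determines which offsets keep this property when the plant also transmits its input directly through delays built from $d$ rationally independent base delays. We consider plants with exponentially decaying impulse response and $H_\infty$-norm at most one, and time-varying perturbations with $|a(t,\zeta)|^2\le|\zeta|^2-\kappa(|\zeta|)$. The offset $\kappa$ obeys monotonicity conditions and grows at least linearly at infinity. With $\mu(r)=\kappa(r)/r^2$, the output tends to zero pointwise in all such loops if and only if both series $\sum_k\mu(k^{\pm(d-1)/2})$ diverge. For $d\ge2$, the critical orders of the offset are thus $2+2/(d-1)$ at zero and $2-2/(d-1)$ at infinity. As an example, a scalar all-pass plant with three delays in feedback with $\tanh$ is globally asymptotically stable if the delays are rationally dependent, and unstable otherwise.

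**Keywords:** *absolute stability, sector constraints, small-gain theorem, difference equations, incommensurate delays, critical exponents*

## 1 Introduction

The objective of this article is to find out how far the $\mathcal K$-reduced sector of Scholl [1] carries beyond finite dimensions. For a linear norm bound, the main result of [1] reads as follows. Let $A$ be Hurwitz and $\|C(sI-A)^{-1}B\|_{H_\infty}\le1$. If
$$|a(t,\zeta)|^2\le|\zeta|^2-\kappa(|\zeta|)\tag{1}$$
for some $\kappa\in\mathcal K$, then all solutions of $\dot x=Ax-Ba(t,Cx)$ tend to zero. The perturbation may therefore be tangent to the sector boundary at zero and parallel to it at infinity. The offset proposed for this purpose in [1, eq. (30)] has order $q\ge2$ at zero and is linear at infinity.

We admit plants that also transmit their input through pure delays, as transmission lines do. The shape of $\kappa$ then matters. For offsets that satisfy Assumption 3.1, we obtain a necessary and sufficient condition for the criterion to hold for all plants with given base delays. The condition involves the delays only through their rational rank $d$. For instance, the offset of [1] with $q=4$ suffices exactly when $d\le2$. For $d\ge4$, it fails for every $q$ because of its linear growth.

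Nonlinear sector margins in finite dimensions are also treated in [3, Thm. 5.6.25] and [4, 5]. The offset construction originates in [2], which concerns retarded systems, where the input is integrated before it reaches the output. Small-gain results for well-posed infinite-dimensional systems [6] use a strict gain margin, which corresponds to a quadratic offset. For linear time-varying difference equations, the lattice representation of solutions and the independence of exponential stability from the $L_p$-norm are known [7, 8]. Nonlinear damping in a single wave equation, a case of rank one, is analyzed in [9]. Stability conditions for quasilinear hyperbolic systems depend on the norm [10], but there the delays vary with the state. We know of no earlier sharp condition on a nonlinear margin for several incommensurate constant delays.

The condition at zero has the form of Fujita's blow-up criterion for semilinear heat equations [11] in its integral version [12]. Our proof of sufficiency adapts the idea of nonlinear test functions [13]. Further borrowed tools are credited where they are used.

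Secs. 2 and 3 specify the plants and the offsets. Sec. 4 derives an energy inequality on a lattice of past times. Sec. 5 states the main result and proves its positive part, and Sec. 6 constructs the counterexamples. Sec. 7 treats the scalar loop with $\tanh$, and Sec. 8 concludes.

*Notation.* Signal values carry the Euclidean norm $|\cdot|$, and matrices the spectral norm. We write $\mathbb N=\{0,1,\dots\}$, $x_+=\max\{x,0\}$, and $e_j$ for the unit vectors. For $n\in\mathbb Z^d$, $|n|=\sum_j|n_j|$. Throughout,
$$D=d-1,\qquad \tau_-=\min_j\tau_j,\qquad \tau_+=\max_j\tau_j .$$
From now on, $C$ denotes constants that depend only on the plant, the offset and fixed auxiliary functions.

## 2 Problem description

Let $\tau=(\tau_1,\dots,\tau_d)$ have positive, rationally independent entries. The class $\mathcal P(\tau)$ consists of the plants
$$(Gu)(t)=\sum_{\substack{k\in\mathbb N^d\setminus\{0\}\\ k\cdot\tau\le t}}G_k\,u(t-k\cdot\tau)+\int_0^tg(t-s)u(s)\,ds$$
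with real matrices $G_k$ and $g(t)$ of any fixed size and $g$ measurable, such that, for some $M,\sigma>0$,
$$\|G_k\|\le Me^{-\sigma|k|},\qquad\|g(t)\|\le Me^{-\sigma t},\qquad\|G\|_{H_\infty}\le1 .$$
The finite-dimensional case has $G_k=0$ for all $k$.

Rational independence is a normalization. Finitely many positive delays whose rational span has dimension $d$ are always nonnegative integer combinations of $d$ such base delays. To see this, identify the span with $\mathbb Q^d$, where the positive numbers lie in an open half-space. Enclose the delays in a simplicial cone with rational generators in that half-space, and divide the generators by a suitable integer.

The closed loop is
$$\zeta=f+Gu,\qquad u(t)=-a(t,\zeta(t)),\qquad t\ge0.\tag{2}$$
The Borel function $f$ represents the free response of the plant and satisfies
$$\|f\|_\sigma:=\sup_{t\ge0}e^{\sigma t}|f(t)|<\infty.$$

We call $a$ *admissible* if it is continuous, locally Lipschitz in $\zeta$ uniformly in $t$, and satisfies (1) everywhere. Then (2) has a unique locally bounded Borel solution. Indeed, on successive intervals of length $\tau_-$, it is a Volterra equation with a bounded kernel and a nonlinearity of linear growth.

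**▶ Definition 2.1 (Stability and attractivity).** The origin of (2) is *stable* if $\sup_t|\zeta(t)|\to0$ as $\|f\|_\sigma\to0$. It is *locally attractive* if $\zeta(t)\to0$ as $t\to\infty$ whenever $\|f\|_\sigma$ is small, and *globally attractive* if this holds for all $f$. ◁

As in [1], convergence is meant pointwise in time.

## 3 Sector description

We use the norm-bound sector $w(\zeta,\alpha)=|\zeta|^2-|\alpha|^2\ge0$, so that (1) is its $\mathcal K$-reduction. The *relative margin*
$$\mu(r)=\kappa(r)/r^2$$
is the smallest fraction of energy that the perturbation may remove at amplitude $r$.

**▶ Assumption 3.1 (Regular offset).** The offset $\kappa\in\mathcal K$ has $c_0:=\kappa(1)<1$. On $(0,1]$, $\mu$ is nondecreasing. On $[1,\infty)$, $\mu$ is nonincreasing and $\kappa(r)/r$ is nondecreasing. ◁

It follows that $\mu\le c_0$ and that $\kappa(r)/r$ is nondecreasing on $(0,\infty)$. The standard examples are
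$$\kappa(r)=c_0\begin{cases}r^q,&r\le1,\\ r^\beta,&r\ge1,\end{cases}\qquad q\ge2,\quad1\le\beta\le2,\quad 0<c_0<1.\tag{3}$$
Up to scaling, the offset of [1] is the case $\beta=1$.

## 4 The underlying idea

**The lattice of past times.** Fix $T\ge0$, and put
$$t_n=T-n\cdot\tau,\qquad\Lambda=\{n\in\mathbb N^d:t_n\ge0\},\qquad h=f+g*u .$$
A subscript $n$ denotes evaluation at $t_n$, and $z_n=|\zeta_n|$. On the finite set $\Lambda$, (2) becomes
$$\zeta_n=h_n+\sum_{k\ne0:\;n+k\in\Lambda}G_ku_{n+k}.\tag{4}$$

The following count serves only as motivation. The level $|n|=k$ has about $k^D$ sites. One unit of energy that converges on the time $T$ can therefore cross this level at amplitude $k^{-D/2}$, losing the fraction $\mu(k^{-D/2})$. Conversely, $k$ steps suffice to merge the energy of about $k^D$ sites into a pulse of amplitude $k^{D/2}$. This suggests the two series
$$S_0=\sum_{k\ge1}\mu(k^{-D/2}),\qquad S_\infty=\sum_{k\ge1}\mu(k^{D/2}).$$

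**A weighted energy inequality.** Pointwise bounds will come from the following lemma.

**▶ Lemma 4.1.** For every solution of (2) with $a$ admissible, and all weights $V_n>0$,
$$
\begin{aligned}
V_0^2z_0^2+\sum_nV_n^2\kappa(z_n)\le{}&4\sum_nV_n^2z_n|h_n|\\
&+4M\sum_{n,n'}e^{-\sigma|n-n'|}\,V_n(V_n-V_{n'})_+\,z_nz_{n'},
\end{aligned}\tag{5}
$$
where all sums run over $\Lambda$. ◁

*Proof.* By Kronecker's theorem, $\omega\tau$ modulo $2\pi$ approaches every point of the torus along some sequence $\omega\to\infty$. The Fourier transform of $g$ vanishes at infinity. Hence $\|\sum_kG_ke^{ik\cdot\theta}\|\le1$ for all $\theta$, and $(\mathcal Gv)_n=\sum_kG_kv_{n+k}$ is a contraction on $\ell_2(\mathbb Z^d)$.

Let $v_n=V_nu_n$ on $\Lambda\setminus\{0\}$, and $v_n=0$ elsewhere. By (4), $V_n\zeta_n=(\mathcal Gv)_n+p_n$ on $\Lambda$, where
$$p_n=V_nh_n+\sum_k(V_n-V_{n+k})G_ku_{n+k}.$$
Thus $V_n^2z_n^2\le|(\mathcal Gv)_n|^2+2V_nz_n|p_n|$. Summing and using (1) gives
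$$V_0^2z_0^2+\sum_{n\ne0}V_n^2\kappa(z_n)\le2\sum_nV_nz_n|p_n|.$$
Since $\kappa(z_0)\le z_0^2$, the left side is at least half the left side of (5). Finally, use $|u_n|\le z_n$ and order each pair of sites so that the larger weight comes first. ∎

## 5 Main result

**▶ Theorem 5.1 (Sharp conditions on the offset).** Let $\tau\in(0,\infty)^d$ have rationally independent entries, and let $\kappa$ satisfy Assumption 3.1. For every $G\in\mathcal P(\tau)$ and every admissible $a$, the following hold.

(i) If $S_0=\infty$, the origin is stable and locally attractive, and every bounded solution tends to zero.

(ii) If $S_0=S_\infty=\infty$, the origin is globally attractive.

Conversely, let $G(s)=\operatorname{diag}(e^{-\tau_1s},\dots,e^{-\tau_ds})$.

(iii) If $S_0<\infty$, there is an admissible time-varying $a$ for which the origin is neither stable nor locally attractive.

(iv) If $S_\infty<\infty$, there are an admissible time-varying $a$, a continuous solution and $c>0$ such that $\max_{[t,t+\tau_+]}|\zeta|\ge c\,t^{D/2}$ for all $t\ge0$. ◁

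**▶ Corollary 5.2 (Power offsets).** For the offset (3), the origin is globally attractive for all $G\in\mathcal P(\tau)$ and all admissible $a$ if and only if
$$(d-1)(q-2)\le2\qquad\text{and}\qquad(d-1)(2-\beta)\le2.$$
◁

| Rank $d$ | Order $q\ge2$ at zero | Order $\beta\in[1,2]$ at infinity |
|---|---|---|
| $1$ | any | any |
| $2$ | $q\le4$ | any |
| $3$ | $q\le3$ | any |
| $\ge4$ | $q\le2+\frac2{d-1}$ | $\beta\ge2-\frac2{d-1}$ |

*Proof of Theorem 5.1 (i) and (ii).* The lemmas cited here are proved in the appendix.

1. By Lemma A.1, $\sup|h|\le C\|f\|_\sigma$ and $h(t)\to0$.

2. Let $R(t)=\max\{1,\sup_{[0,t]}|\zeta|\}$. For each $\varepsilon\in(0,1]$, Lemma A.4 provides $\nu,\eta>0$, independent of the solution and of $T$, such that
$$|\zeta(T)|^2\le\varepsilon+\frac4{\Theta(T)^2}\sum_{n\in\Lambda:\;|h_n|>\eta}\Theta_n^2z_n|h_n|,\qquad\Theta(t)=\exp\Big(\nu\int_0^t\mu(R(s))\,ds\Big).\tag{6}$$

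3. If $\|f\|_\sigma$ is small enough, the sum in (6) is empty by item 1. This proves stability.

4. For any solution, there is $T_0$ with $|h|\le\eta$ on $[T_0,\infty)$. The number of $n\in\Lambda$ with $t_n\le T_0$ is $O((1+T)^D)$, because each choice of $n_2,\dots,n_d$ leaves at most $1+T_0/\tau_1$ values of $n_1$. Hence
$$|\zeta(T)|^2\le\varepsilon+C'(1+T)^D\,\Theta(T)^{-2},\tag{7}$$
where $C'$ depends on $\varepsilon$ and on the solution, but not on $T$.

5. If $\zeta$ is bounded, $\Theta$ grows exponentially. Then (7) gives $\limsup_{T\to\infty}|\zeta(T)|^2\le\varepsilon$ for every $\varepsilon$. Together with item 3, this proves (i).

6. For any solution, put $x_k=R(k+1)^2$. On $[i,i+1]$ we have $\mu(R(s))\ge\mu(\sqrt{x_i})$. So (7) with $\varepsilon=1$ yields a constant $C''\ge1$ with
$$x_k\le C''\max_{j\le k}\,(j+1)^D\exp\Big(-2\nu\sum_{i<j}\mu(\sqrt{x_i})\Big).$$
If $S_\infty=\infty$, Lemma A.2 shows that $(x_k)$ is bounded. Item 5 now gives (ii). ∎

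## 6 Destabilizing perturbations

In this section, the plant is $\zeta_j(t)=u_j(t-\tau_j)$ for $j=1,\dots,d$. Its free response comes from an input history on $[-\tau_+,0)$. The functional
$$E(t)=\sum_j\int_{t-\tau_j}^tu_j^2\,ds=\sum_j\int_t^{t+\tau_j}\zeta_j^2\,ds\tag{8}$$
satisfies $\dot E=-w(\zeta,a(t,\zeta))$. Thus the defining inequality for the Lyapunov-like function of [1] holds with equality in both counterexamples.

**Form of the perturbation.** Define $\gamma(0)=0$ and $\gamma(r)=\inf_{x\ge r}x(1-\mu(x))$ for $r>0$. This function is nondecreasing. It is 1-Lipschitz because $x\mu(x)$ is nondecreasing, and it satisfies $\gamma(r)^2\le r^2-\kappa(r)$. With $K=1/(1-c_0)$, we have $\gamma(r)\ge r/K$ and
$$\gamma(r)\ge r\big(1-\mu(Kr)\big)\quad(0<r\le1/K),\qquad\gamma(r)=r\big(1-\mu(r)\big)\quad(r\ge1).\tag{9}$$
For the first inequality, treat $x\le Kr$ and $x\ge Kr$ separately.

For any continuous $\chi:[0,\infty)\to\mathbb R^d$ with $|\chi|\le1$, the perturbation
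$$a(t,\zeta)=-\chi(t)\,\gamma(|\zeta|)\tag{10}$$
is admissible. The vector $\chi$ distributes the outgoing energy among the delay lines.

**Focusing of small signals.** We route the energy along the time reversal of Pólya's urn flow, which is uniform on each level of $\mathbb N^d$; see [14].

*Proof of Theorem 5.1 (iii).* Since $S_0<\infty$, we have $D\ge1$ and $\mu(0+)=0$. The numbers $N_k=\binom{k+D}{D}$ satisfy $N_k\ge k^D/D!$ and $(k+1)N_{k+1}=(k+d)N_k$. By dominated convergence, there is $\rho\in(0,1/K]$ such that $\ell_k=2\mu(K\rho N_k^{-1/2})$ satisfies $\sum_{k\ge1}\ell_k\le1/4$. Put
$$\epsilon_k=2^{-k-2},\qquad A_k=\prod_{i>k}(1-\epsilon_i)(1-\ell_i)\in[\tfrac12,1].$$

We construct $\chi$ in stages, with values in the path-connected set of unit vectors with positive entries. Let $T_0=0$, and choose any such vector as $\chi(0)$. Suppose that $\chi$ is defined on $[0,T_{i-1}]$. Consider all solutions whose history satisfies $|u_j|\ge1/i$ for every $j$. Since $\gamma(r)\ge r/K$, the method of steps gives a common $c_i>0$ with $|u_j|\ge c_i$ on $[-\tau_+,T_{i-1}]$.

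Choose $T_i\ge T_{i-1}+1$ so large that $\rho^2/N_k\le c_i^2$ whenever $k\tau_+\ge T_i-T_{i-1}$. The times $t_n=T_i-n\cdot\tau$, $n\in\mathbb N^d$, are distinct, and finitely many lie in $(T_{i-1},T_i)$. At these times, prescribe
$$\chi_j(t_n)^2=(1-\epsilon_k)\frac{n_j}k+\frac{\epsilon_k}d,\qquad k=|n|,$$
and extend $\chi$ continuously to $[0,T_i]$.

We claim that, for $k=|n|\ge1$ and $t_n\ge T_{i-1}-\tau_+$,
$$u_j(t_n)^2\ge\rho^2A_{k-1}\frac{n_j}{kN_k}.\tag{11}$$
For $t_n\le T_{i-1}$, this follows from the choice of $T_i$. For $t_n>T_{i-1}$, induction in increasing time gives
$$|\zeta(t_n)|^2=\sum_ju_j(t_{n+e_j})^2\ge\rho^2A_k\frac{k+d}{(k+1)N_{k+1}}=\frac{\rho^2A_k}{N_k}.\tag{12}$$
By (9) and monotonicity, $\gamma(|\zeta(t_n)|)^2\ge(1-\ell_k)\rho^2A_k/N_k$. Multiplication by $\chi_j(t_n)^2$ proves (11).

The computation (12) also applies to $n=0$ and yields $|\zeta(T_i)|^2\ge\rho^2/2$. Hence every history with all components bounded away from zero produces
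$$\limsup_{t\to\infty}|\zeta(t)|\ge\rho/\sqrt2 .$$
Such histories can be arbitrarily small. They can also be chosen continuous and compatible with $u(0)$, in which case the solution is continuous. ∎

**Merging of large signals.** The second construction confines the signal to an ever thinner set of times. Rescale time so that $\tau_d=1$. Intervals and arcs below are half-open, and $\operatorname{meas}$ is Lebesgue measure.

**▶ Lemma 6.1 (A thin set closed under routing).** There is a locally finite union of intervals $\Sigma$ with $[0,1)\subset\Sigma\subset[0,\infty)$ and the following properties. Each $t\in\Sigma$ has $t+\tau_j\in\Sigma$ for some $j$. Moreover,
$$\operatorname{meas}\big(\Sigma\cap[k,k+1)\big)\le C(k+1)^{-D},\qquad k\in\mathbb N.\tag{13}$$
◁

*Proof.* We use the greedy argument behind Ruzsa's covering lemma [15]. For $i\ge0$, the set
$$\Gamma=\Big\{\sum_{j<d}n_j\tau_j \bmod 1:\ n_j\in\mathbb N,\ n_j<2^i\Big\}$$
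has $2^{iD}$ elements. Cut $\mathbb R/\mathbb Z$ into finitely many arcs, each so short that its translates by $\Gamma$ are pairwise disjoint. Starting from $Y=\emptyset$, go through the arcs and add to $Y$ the part of each arc that lies outside $Y+\Gamma-\Gamma$.

The final set $Y$ is a finite union of arcs. Its translates by $\Gamma$ are disjoint, and $Y+\Gamma-\Gamma=\mathbb R/\mathbb Z$. In particular, $\operatorname{meas}Y\le2^{-iD}$.

Fix an integer $L\ge1+4\sum_j\tau_j$, and put $L_i=L(2^i-1)$. Let $Y_i$ be the lift of this set $Y$ to $[L_i,L_i+1)$. Then $Y_0=[0,1)$.

Given $t\in Y_i$, apply the covering property at stage $i+1$ to $t+2^{i+1}\sum_{j<d}\tau_j$. It gives integers $0\le n_j\le2^{i+2}$, $j<d$, such that $t+\sum_{j<d}n_j\tau_j$ belongs to $Y_{i+1}$ modulo 1. This number is less than $L_{i+1}$. Hence $t+n\cdot\tau\in Y_{i+1}$ for a suitable $n_d\ge0$.

Only finitely many vectors $n$ occur. So $Y_i$ splits into finitely many intervals, each of which is moved into $Y_{i+1}$ by one fixed $n$. Carry out each move one delay at a time, and let $\Sigma$ be the union of all intervals visited, over all $i$. Every point of $\Sigma$ then has a successor in $\Sigma$.

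Stage $i$ lies in $[L_i,L_{i+1}+1)$. A moving point visits a unit interval at most $1+1/\tau_-$ times, so this stage contributes at most $(1+1/\tau_-)2^{-iD}$ to the left side of (13). At most two stages meet $[k,k+1)$, and they satisfy $k+1\le L2^{i+1}$. ∎

*Proof of Theorem 5.1 (iv).* Partition $\Sigma$ into a locally finite family of intervals, each with a fixed successor index $j$. On such an interval, let $\chi$ be $e_j$ times a piecewise linear cutoff in $[0,1]$ that vanishes at the endpoints. Put $\chi=0$ outside $\Sigma$, and let $Z=\{t\in\Sigma:|\chi(t)|<1\}$.

Fix a continuous nonzero $\varphi$ with values in $[0,1]$ and support in $(0,1)$, and put $E_*=\int\varphi^2$. Make the cutoffs so steep that
$$\int_Zd^{\,1+t/\tau_-}\,dt\le E_*/4 .$$

For $P\ge1$, take the history $u(t)=P\varphi(t+1)e_d$. The solution is continuous, $\zeta$ vanishes outside $\Sigma$, and $E(0)=P^2E_*$. The method of steps gives $|\zeta(t)|^2\le P^2d^{\,1+t/\tau_-}$. Hence the energy lost on $Z$ is at most $E(0)/4$.

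On $\Sigma\setminus Z$, energy is lost at the rate $r^2-\gamma(r)^2$, where $r=|\zeta|$. This rate is at most $1$ for $r\le1$, and at most $2\kappa(r)$ for $r\ge1$. Consequently, for every $\bar r\ge1$,
$$r^2-\gamma(r)^2\le\frac2{c_0}\,\mu(\bar r)\,(\bar r^2+r^2).$$
Since $E$ is nonincreasing, (8) gives $\int_k^{k+1}|\zeta|^2\le CP^2$. On $[k,k+1)$, choose $\bar r=P(k+1)^{D/2}$ and use (13). The total loss on $\Sigma\setminus Z$ is then at most
$$CP^2\sum_{k\ge1}\mu(Pk^{D/2}).$$
Because $S_\infty<\infty$, the series tends to zero as $P\to\infty$. For large $P$, we obtain $E(t)\ge E(0)/2$ for all $t$. Finally, (8) and (13) give
$$E(0)/2\le C(1+t)^{-D}\max_{[t,t+\tau_+]}|\zeta|^2 .\qquad∎$$

**▶ Remark 6.2 (A time-invariant version of (iv)).** One more channel removes the time dependence. Add a line of delay $\tau_d=1$ with output $y$ and input $\vartheta y$, where $\vartheta=\sqrt{1-c_0}$. It carries the clock $y(t)=\vartheta^t$.

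Multiply (10) by $\min\{1,(|\zeta|/\sqrt{1+t}-1)_+\}$, and substitute $t=\log y/\log\vartheta$ for $0<y\le1$. Use zero for all other $y$. The resulting map is locally Lipschitz, since $\chi(0)=0$ and, for bounded $\zeta$, it vanishes near $y=0$. It is nonzero only for $|\zeta|\ge1$, where $\mu(|(\zeta,y)|)\le\mu(|\zeta|)$. Hence the enlarged perturbation satisfies (1).

The additional energy loss is at most $4\int_\Sigma(1+t)\,dt$, independently of $P$. This is finite, because $S_\infty<\infty$ and $\mu(r)\ge c_0/r$ for $r\ge1$ force $D\ge3$. So the growth estimate persists for large $P$. ◁

## 7 Example

The failure at zero also occurs for a scalar plant with a smooth, monotone, time-invariant nonlinearity. We take $\tanh$, which also appears in the example of [1].

**▶ Example 7.1.** Let $\tau_1,\tau_2,\tau_3>0$ be arbitrary, and let
$$G(s)=e^{-\tau_3s}\,b(e^{-\tau_1s})\,b(e^{-\tau_2s}),\qquad b(z)=\frac{2z-1}{2-z}=\sum_{j\ge0}b_jz^j,\qquad a(\zeta)=\tanh\zeta .$$
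The plant is all-pass, and we may take $\sigma=1/(2\max\{1,\tau_+\})$.

*If the three delays are rationally dependent, the origin is stable and globally attractive. Otherwise, it is unstable.* ◁

*Proof.* The function $\tanh$ satisfies (1) for the offset (3) with $q=4$, $\beta=2$ and small $c_0$. Dependent delays have rank at most two, so Theorem 5.1 applies after a change of base delays. This may decrease $\sigma$, which only strengthens the conclusion.

For independent delays, we use dispersive focusing, in the spirit of [16], and the final-state iteration of scattering theory.

1. *A dispersing linear wave.* The operator
$$(\mathcal Uv)_x=-\sum_{y\in\mathbb N^2}b_{y_1}b_{y_2}v_{x+y}$$
is orthogonal on $\ell_2(\mathbb Z^2)$. Write $b(e^{i\theta})=e^{i\phi(\theta)}$. Then $\phi'(\theta)=3/(5-4\cos\theta)$, so $|\phi''|$ has a positive lower bound on $\pi/4\le|\theta|\le3\pi/4$. Take a smooth, real, even $p\ne0$ supported there. Van der Corput's second-derivative estimate [17, Ch. VIII, §1.2] gives
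$$\sup_{x\in\mathbb R}\Big|\int e^{i(x\theta-k\phi(\theta))}p(\theta)\,d\theta\Big|\le Ck^{-1/2}.$$
Let $w_0$ have as Fourier transform a small positive multiple of $p(\theta_1)p(\theta_2)$. Then $w_k=\mathcal U^{-k}w_0$ is real, with $0<\|w_k\|_2\le1$ and $\|w_k\|_\infty\le1/k$ for $k\ge1$.

2. *A nonlinear wave.* Let $\Phi(z)=z-\tanh z$ act entrywise. It satisfies $|\Phi(z)|\le|z|^3$ and $|\Phi'(z)|\le z^2$. With $\epsilon=1/4$, consider
$$v_k=-\sum_{j>k}\mathcal U^{j-k}\,\Phi(\epsilon w_j+v_j),\qquad k\ge1,$$
on the ball $\sup_kk\|v_k\|_2\le\epsilon$. On this ball, $\xi_j=\epsilon w_j+v_j$ satisfies $\|\xi_j\|_\infty\le2\epsilon/j$ and $\|\xi_j\|_2\le2\epsilon$. Thus $\|\Phi(\xi_j)\|_2\le8\epsilon^3/j^2$. The right-hand side therefore maps the ball into itself, and its Lipschitz constant is at most $4\epsilon^2$. The fixed point satisfies
$$\xi_k=\mathcal U\tanh\xi_{k+1},\qquad\|\xi_k\|_\infty\to0,\qquad\|\xi_k\|_2\to\epsilon\|w_0\|_2>0.$$
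Translate a site with a nonzero value to the origin of $\mathbb Z^2\times\mathbb Z$. This gives numbers $y_n$, $n\in\mathbb N^3$, with
$$y_n=-\sum_kG_k\tanh y_{n+k},\qquad y_0\ne0,\qquad y_n\to0\ \text{ as }|n|\to\infty .$$

3. *Realization from a small past input.* Take a large $T\notin\mathbb Z^3\cdot\tau$, and put $t_n=T-n\cdot\tau$. Prescribe $\bar u(t_n)=-\tanh y_n$ for $t_n<0$, and $\bar u(-k\cdot\tau)=0$ for $k\in\mathbb N^3$. These nodes are distinct and form a locally finite set. Linear interpolation gives a continuous input $\bar u$ on $(-\infty,0]$. Its free response
$$f(t)=\sum_{k\cdot\tau>t}G_k\,\bar u(t-k\cdot\tau)$$
is continuous, vanishes at $t=0$, and satisfies $\|f\|_\sigma\le C\sup_{n\cdot\tau>T}|y_n|$. This bound tends to zero as $T\to\infty$. However, induction in increasing time gives $\zeta(t_n)=y_n$ for all $t_n\ge0$. In particular, $\zeta(T)=y_0$, so the origin is unstable. ∎

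## 8 Conclusion

For regular offsets, the $\mathcal K$-reduced norm-bound criterion extends to all plants in $\mathcal P(\tau)$ exactly when $S_0$ and $S_\infty$ both diverge. The first condition prevents small signals from focusing into a pulse of fixed height. The second prevents large pulses from merging indefinitely. As the rank grows, the admissible orders at both ends shrink to two, the order of the classical strict sector condition.

The sharpness statement concerns multivariable plants and time-varying perturbations. Remark 6.2 and Example 7.1 show that both failures also occur in time-invariant loops. We do not determine the thresholds for the smaller class of scalar time-invariant loops.

## A Appendix

Assumption 3.1 is in force. Solutions refer to (2) with $G\in\mathcal P(\tau)$ and $a$ admissible.

**▶ Lemma A.1 (The distributed part).** Every solution satisfies $\sup|h|\le C\|f\|_\sigma$ and $h(t)\to0$. ◁

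*Proof.* Let $u^T=u\mathbf 1_{[0,T]}$ and $W(T)=\int_0^T(|u|^2-|Gu|^2)\,dt$. Causality and $\|G\|_{H_\infty}\le1$ give $W(T)\ge\int_T^\infty|Gu^T|^2\,dt\ge0$. By (1) and $Gu=\zeta-f$,
$$W(T)+\int_0^T\kappa(|\zeta|)\,dt\le2\int_0^T|f||\zeta|\,dt.\tag{14}$$

Let $\theta=\min\{\tau_-,1/(2M)\}$. On $I=(T,T+\theta)$, we have $\zeta=f+Gu^T+g*(u\mathbf 1_I)$. The last term has $L_2(I)$-norm at most $\frac12\|\zeta\|_{L_2(I)}$. Thus
$$\|\zeta\|_{L_2(I)}\le2\|f\|_{L_2(I)}+2W(T)^{1/2}.$$

Let $m_j$ be the largest of the left sides for $T=0,\theta,\dots,j\theta$. By (14) and the exponential decay of $f$,
$$m_j\le C\|f\|_\sigma+C(\|f\|_\sigma m_j)^{1/2}.$$
Hence $m_j\le C\|f\|_\sigma$ for all $j$. The Cauchy–Schwarz inequality now gives $\sup|g*u|\le C\|f\|_\sigma$, and (14) gives $\int_0^\infty\kappa(|\zeta|)\,dt<\infty$.

For every $\varepsilon>0$, monotonicity of $\kappa(r)/r$ implies $r\le\varepsilon+\varepsilon\kappa(r)/\kappa(\varepsilon)$. Therefore $\limsup_{t\to\infty}|(g*u)(t)|\le\varepsilon M/\sigma$. ∎

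**▶ Lemma A.2 (An Osgood-type bound).** Let $F:[1,\infty)\to(0,\infty)$ be nonincreasing with $\sum_{j\ge1}F(j^D)=\infty$. Suppose that $x_k\ge1$ and that, for some $Q\ge1$ and $c>0$,
$$x_k\le Q\max_{j\le k}\,(j+1)^D\exp\Big(-c\sum_{i<j}F(x_i)\Big),\qquad k\in\mathbb N.$$
Then $(x_k)$ is bounded. ◁

*Proof.* The case $D=0$ is immediate. For $D\ge1$, put
$$\omega_j=Q^{1/D}\exp\Big(-\frac cD\sum_{i<j}F(x_i)\Big),\qquad s_k=\max_{j\le k}\,(j+1)\omega_j .$$
Then $x_k\le s_k^D$ and $0\le s_{k+1}-s_k\le\omega_{k+1}$. Also $\omega_k-\omega_{k+1}\ge(c/D)F(x_k)\omega_{k+1}$. For every $m$, it follows that
$$\int_{s_0}^{s_m}F(s^D)\,ds\le\sum_kF(x_k)\,\omega_{k+1}\le\frac Dc\,\omega_0 .$$
Since $\int_1^\infty F(s^D)\,ds=\infty$, the sequence $(s_m)$ is bounded. ∎

**▶ Lemma A.3 (A test function of small cost).** Let $S_0=\infty$ and $\delta\in(0,1]$. There is a nonincreasing sequence $r_k\in(0,1]$ such that
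$$\lambda_k=\delta\mu(r_k),\qquad\psi_k=\exp\Big(-\sum_{i<k}\lambda_i\Big)$$
satisfy $\lambda_*:=\inf_k\lambda_k>0$ and
$$\sum_{k\ge0}(k+1)^D\psi_k^2\lambda_kr_k^2\le2\delta .$$
Moreover, $\lambda_k$ is nonincreasing, $\lambda_k\le\delta$, and
$$\lambda_kz^2\le\delta\kappa(z)+\lambda_kr_k^2\qquad(0\le z\le1).\tag{15}$$
◁

*Proof.* Define recursively
$$r_k^{-2}=\delta^{-1}\max_{j\le k}\,(j+1)^D\psi_j .$$
Lemma A.2 with $F(x)=\mu(x^{-1/2})$ shows that $r_k^{-2}$ is bounded. Hence $\lambda_*>0$. The $k$-th term of the series is at most $\delta\psi_k\lambda_k\le2\delta(\psi_k-\psi_{k+1})$, and these bounds telescope. The remaining claims follow from Assumption 3.1; for (15), distinguish $z\le r_k$ from $z\ge r_k$. ∎

**▶ Lemma A.4 (Pointwise estimate).** Let $S_0=\infty$ and $\varepsilon\in(0,1]$. There are $\nu,\eta>0$, depending only on the plant, $\kappa$ and $\varepsilon$, such that (6) holds for every solution and every $T\ge0$. ◁

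*Proof.* Take $0<\delta\le\min\{1,\sigma/8\}$ and the sequences of Lemma A.3. Since $\psi_k\le e^{-\lambda_*k}$, dominated convergence shows that all sufficiently small $\nu>0$ satisfy
$$2\nu\tau_+\le\lambda_*,\qquad\sum_k(k+1)^De^{2\nu\tau_+k}\psi_k^2\lambda_kr_k^2\le3\delta.\tag{16}$$
In this proof, $C$ does not depend on $\delta$, $\nu$ or $\eta$.

*The weight.* We adapt the weight to the solution. Put
$$H=\{0\}\cup\{n\in\Lambda:z_n>1\},\qquad k(n)=\min_{y\in H}|n-y|,$$
$$U_n=\psi_{k(n)},\qquad V_n=U_n\Theta_n,\qquad X=\Theta_0^2+\sum_nV_n^2\kappa(z_n).$$
Recall that $\Theta_n=\Theta(t_n)$, so $\Theta_0=\Theta(T)$. Since $U=1$ on $H$ and $\kappa(r)\ge c_0r$ for $r\ge1$,
$$\sum_{y\in H}\Theta_y^2\max\{1,z_y\}\le X/c_0.\tag{17}$$
For two sites at distance $l=|n-n'|$,
$$U_n\le e^{\delta l}U_{n'},\qquad\Theta_n\le e^{\nu\tau_+l}\Theta_{n'},\qquad V_n^2\le e^{4\delta l}V_{n'}^2.\tag{18}$$

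Assign each site to a nearest point $y\in H$. At most $2^d(k+1)^D$ sites have distance $k$ from $y$. Thus (16)–(18) give
$$\sum_nV_n^2\lambda_{k(n)}r_{k(n)}^2\le C\delta X,\qquad\sum_nV_n^2\le B_\delta X,\tag{19}$$
where $B_\delta=2^dc_0^{-1}\sum_k(k+1)^De^{-\lambda_*k}$ does not depend on $\nu$.

We insert this weight in (5) and split
$$(V_n-V_{n'})_+\le\Theta_n(U_n-U_{n'})_++U_{n'}(\Theta_n-\Theta_{n'})_+ .$$
In the double sums below, $l\,e^{(5\delta-\sigma)l}$ is summable over $n-n'\in\mathbb Z^d$, uniformly in $\delta$.

*Variation of $U$.* Consider $V_n\Theta_n(U_n-U_{n'})_+z_nz_{n'}$. It vanishes if $n'\in H$, so we may assume $z_{n'}\le1$. Since $k(n')\le k(n)+l$ and $\lambda_k$ is nonincreasing,
$$(U_n-U_{n'})_+\le l\,\lambda_{k(n)}U_n .$$
If $n\in H$, the term is at most $\delta l\,\Theta_n^2z_n$. If $n\notin H$, then $z_n\le1$ as well, and (15) bounds the term by
$$l\,V_n^2\big(\delta\kappa(z_n)+\delta\kappa(z_{n'})+\lambda_{k(n)}r_{k(n)}^2\big).$$
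By (17)–(19), these terms contribute at most $C\delta X$ to (5).

*Variation of $\Theta$.* Consider $V_nU_{n'}(\Theta_n-\Theta_{n'})_+z_nz_{n'}$. Only pairs with $t_n>t_{n'}$ matter. Let $R'=R(t_{n'})\ge z_{n'}$. Since $\mu(R(s))$ is nonincreasing in $s$,
$$\Theta_n-\Theta_{n'}\le\nu\tau_+l\,\mu(R')\,\Theta_n .$$

Let $z=\max\{1,z_n,z_{n'}\}$. We claim that $\mu(R')z_nz_{n'}\le\kappa(z)$. If $z\le R'$, this follows from $\mu(R')\le\mu(z)$. Otherwise $z=z_n>R'$, and
$$\mu(R')z_nz_{n'}\le\frac{\kappa(R')}{R'}\,z\le\kappa(z).$$
Hence the term is at most
$$\nu\tau_+l\,e^{\delta l}\,V_n^2\big(1+\kappa(z_n)+\kappa(z_{n'})\big).$$
By (18) and (19), these terms contribute at most $C\nu(1+B_\delta)X$.

*The forcing.* By (17) and (19), the sites with $|h_n|\le\eta$ contribute at most $C\eta(1+B_\delta)X$.

Now choose first $\delta$, and then $\nu$ and $\eta$, so small that (16) holds and the three contributions add up to at most $\varepsilon X$. Since $V_n\le\Theta_n$, inequality (5) becomes
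$$\Theta_0^2z_0^2+(X-\Theta_0^2)\le\varepsilon X+4\sum_{|h_n|>\eta}\Theta_n^2z_n|h_n| .$$
As $\varepsilon\le1$ and $X\ge\Theta_0^2$, this implies (6). ∎
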